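\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\MTE}{MTE}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\VA}{V_{\mathcal{A}}}
\newcommand{\VAT}{V_{\mathcal{A},\mathcal{T}}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Ritt}{\mathcal{R}_n^{\mathrm{ITT}}}

\begin{document}

\title{The Value of Take-Up Data:\\Minimax Regret for Continuous Encouragement Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
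\maketitle

\begin{abstract}
An encouragement rule sets an instrument, such as a subsidy, and leaves the treatment decision to the individual. Within the support of the instrument, its welfare is identified without observing who takes the treatment. I determine how much observing take-up is worth for learning the best rule. In the marginal treatment effect (MTE) model, the best rule steers each type of individual toward a target take-up rate. Given a convex class of rules and a convex class of targets, I characterize the minimax regret up to a factor $\log^2 n$. It is the sum of a slow term, which depends only on the covariate sets that \emph{both} classes shatter, and a fast term, which depends on the class of rules. For a finite-dimensional class, the fast term is the square of the best intention-to-treat rate. The upper bound holds for arbitrary classes and does not require consistent estimation of the propensity score or the MTE. The gain disappears for binary rules and for socially costly transfers.
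\end{abstract}

\section{Introduction}

Many programs cannot be imposed. A government chooses the subsidy it offers for schooling or training, but the recipient decides whether to enroll. Liu (2026) formalizes such policies as \emph{encouragement rules}, which set the value of an instrument as a function of observables. That paper expresses their welfare through the \emph{marginal treatment effect} (MTE) and bounds the regret of \emph{Empirical Welfare Maximization} (EWM) when each individual receives one of two prespecified encouragements. A basic question remains. As long as the instrument stays within its observed support, welfare is an \emph{intention-to-treat} (ITT) quantity and can be estimated with no reference to the treatment. Do the selection model and the take-up data allow good rules to be learned any faster?

This paper answers the question for rules that choose the level of a continuous instrument. There are two reasons to offer people different subsidies: they gain different amounts from the treatment, and they respond differently to the subsidy. The selection model separates these reasons. The gains determine a target take-up rate for each type, and the response determines the subsidy that reaches the target. For example, distance to school may leave the returns to schooling unchanged, and hence the target, while mattering a great deal for the subsidy. I therefore describe the policymaker's knowledge by two function classes. The optimal rule lies in a class $\A$, and its target lies in a class $\T$.

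The main result is that, for convex classes containing certain constants, the minimax regret equals
\[
\Phi_n(\VAT)+\Psi_n(\VA)
\]
up to a factor of order $\log^2n$. Here $\VA$ is the fat-shattering dimension of $\A$, $\VAT$ is the size of the largest set shattered by both $\A$ and $\T$, and $\Phi_n\ge\Psi_n$ are explicit rates. Without take-up data, the minimax regret in the same model is $\Phi_n(\VA)$, up to the same factor. To illustrate, suppose that the rule is linear with $k$ coefficients, that the target involves $k_0$ of them, and that the propensity score and mean outcome have $s$ derivatives in the instrument. Ignoring logarithms, the two minimax regrets are
\[
\underbrace{\Big(\frac{k_0}{n}\Big)^{\frac{s}{2s+1}}+\Big(\frac{k}{n}\Big)^{\frac{2s}{2s+1}}}_{\text{with take-up data}}
\qquad\text{and}\qquad
\underbrace{\Big(\frac{k}{n}\Big)^{\frac{s}{2s+1}}}_{\text{without}}.
\]
The term that carries the complexity of the rule is squared. No margin condition or curvature of welfare is assumed. The relevance of the instrument takes their place.

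The upper bound is not a plug-in result. I impose no regularity in the covariates on the propensity score or the MTE, and $\T$ may be too large to be learned. The proposed rule uses take-up data only to discard pairs of a rule and a target that are incompatible with each other. Since take-up increases with the instrument, two surviving rules that are far apart must differ at a point where their targets differ in the same direction. A combinatorial argument shows that the number of such rules is controlled by $\VAT$. Outcome data are then needed only to choose among them.

I also allow for an unknown instrument density and for uncertainty about the two classes. Finally, I prove that the gain is lost when the rule is binary, or when the subsidy itself is a social cost, even if the MTE is known.

\textbf{Related Literature}: The results connect three lines of work.

First, the paper belongs to the literature on statistical treatment choice (Manski, 2004; Kitagawa and Tetenov, 2018; Athey and Wager, 2021) in the selection model of Heckman and Vytlacil (2005). Sasaki and Ura (2024) and Burgh and Melo (2026) study mandated treatment. The bound of Liu (2026, Theorem 2) covers binary encouragement rules and is linear in the estimation error of the propensity score. A doubly robust version is also given there, while lower bounds and richer action sets are left open. Chen and Xie (2022) characterize the optimal continuous subsidy in the population. The idea of first choosing a take-up rate and then the subsidy that delivers it is theirs, as is the observation that excluded variables matter for targeting only through take-up. My contribution is to determine the statistical consequences of this structure.

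Second, the ITT approach is policy learning with a continuous action, studied by Kallus and Zhou (2018) and Ai, Fang, and Xie (2024). For a class of VC dimension $k$ and bandwidth $h$, the latter obtain regret of order $\sqrt{k/(nh)}+h^s$, which gives the second rate displayed above. I use their kernel-weighted welfare estimates. Orthogonal methods (Foster and Syrgkanis, 2023) make nuisance errors second order, whereas here the complexity of the policy class itself becomes second order. Auxiliary outcomes are used for a related purpose, with binary actions and H\"older classes, in \emph{Semi-Supervised Policy Learning with Surrogate Outcomes} (2027).

Third, the dimension $\VAT$ is the \emph{mutual fat-shattering dimension}, introduced by Hu and Peale (2023) to characterize the sample complexity of multiaccuracy and multicalibration. My screening test resembles a multiaccuracy condition (H\'ebert-Johnson et al., 2018). For a fixed target, it plays the role of maximum score estimation of a conditional quantile (Manski, 1985; Horowitz, 1992). Lemma \ref{packing} applies the counting argument of Alon et al.\ (1997) to patterns on which two classes agree, a device also used by Hu and Peale. The last step of the rule builds chaining into the estimator, as Gaillard and Gerchinovitz (2015) do in online regression.

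\textbf{Organization}: Section \ref{model} presents the model and the complexity measures. Section \ref{minimax} states the main result, gives examples, and describes the rule that attains it. Section \ref{extensions} contains the extensions and the two negative results. Section \ref{conclusion} closes with open questions. All proofs are in the appendix.

\section{Encouragement Rules and Take-Up Targets}
\label{model}

\subsection{Setup}

The policymaker observes $n$ independent copies of $(Y,D,X,Z)$. The instrument $Z\in[0,1]$ can be manipulated, and larger values encourage treatment. The vector $X\in\mathcal X\subset\mathbb R^{d_x}$ collects the covariates and any other instruments. The binary treatment is $D=D(Z)$, and the outcome is $Y=Y(D)$.

\begin{assumption}[Selection Model]\label{selection}
(i) $D(z)=1\{p(X,z)\ge U\}$ with $U|X,Z\sim\operatorname{Unif}[0,1]$. (ii) $Y(d)\in[0,1]$ and $E[Y(d)|X,Z,U]=E[Y(d)|X,U]$ for $d\in\{0,1\}$.
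\end{assumption}

Let $\MTE(x,u)=E[Y(1)-Y(0)|X=x,U=u]$, and define
\[
\mu(x,u)=E[Y(0)|X=x]+\int_0^u\MTE(x,u')\,du',\qquad m(x,z)=\mu(x,p(x,z)).
\]
Then $E[D|X,Z]=p(X,Z)$ and $E[Y|X,Z]=m(X,Z)$. An encouragement rule is a function $a:\mathcal X\to[0,1]$. Its welfare (Liu, 2026, Theorem 1) and its regret are
\[
W(a)=E[Y(D(a(X)))]=E[m(X,a(X))],\qquad R(a)=E\Big[\max_{z\in[0,1]}m(X,z)\Big]-W(a).
\]
Regret is thus measured against the best of all rules. Letting a rule depend on the status quo value of $Z$ would not raise this benchmark. A known cost per treated individual can be subtracted from $Y(1)$ before rescaling.

Let $k_s=\lceil s\rceil-1$. Denote by $\mathcal H(s,L)$ the functions $g$ on $[0,1]$ whose derivatives of order $0,\dots,k_s$ are bounded by $L$ and that satisfy $|g^{(k_s)}(y)-g^{(k_s)}(y')|\le L|y-y'|^{s-k_s}$. Fix $s\ge2$, $L\ge1$, and $\rho\in(0,1/8]$.

\begin{assumption}[Smoothness, Relevance, and Overlap]\label{regular}
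For almost every $x$:
\begin{enumerate}[label=(\roman*)]
\item $p(x,\cdot)$ and $\mu(x,\cdot)$ belong to $\mathcal H(s,L)$.
\item $\partial_zp(x,z)\ge\rho$ and $\rho\le p(x,z)\le1-\rho$ for all $z$.
\item $Z$ has a conditional density $f(\cdot|x)$ on $[0,1]$ with values in $[\rho,L]$.
\end{enumerate}
\end{assumption}

Assumption \ref{regular} places no restriction on the distribution of $X$ or on how $p$, $\mu$, and $f$ vary with $x$. Part (ii) says that the instrument is relevant for every type but never produces full compliance. I take $\MTE=\partial_u\mu$ as the version of the MTE. Except in Section \ref{unknownf}, $f$ is known, as in an encouragement experiment. Throughout, $c$ and $C$ denote positive constants that depend only on $(s,L,\rho)$. As is customary, I take the measurability of suprema and of data-dependent selections for granted.

\subsection{Representation of the Optimal Rule via a Take-Up Target}

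For $t:\mathcal X\to[0,1]$, let $\alpha_t(x)=\argmin_{z\in[0,1]}|p(x,z)-t(x)|$. This rule brings take-up as close to $t$ as the instrument permits.

\begin{definition}
A function $t:\mathcal X\to[0,1]$ is a \emph{take-up target} if, for almost every $x$, (a) $\MTE(x,t(x))=0$ or $t(x)\in\{0,1\}$, and (b) $\alpha_t(x)$ maximizes $m(x,\cdot)$.
\end{definition}

Proposition \ref{target} restates the characterization of Chen and Xie (2022) in the form that I need.

\begin{prop}\label{target}
Under Assumptions \ref{selection} and \ref{regular}, a take-up target exists. Moreover, let $t(x)$ be the largest maximizer of $u\mapsto\int_0^u\MTE(x,u')\,du'$ over $[0,1]$. Then $t$ is a take-up target if, for almost every $x$, either $t(x)\in[p(x,0),p(x,1)]$ or $\mu(x,\cdot)$ is quasi-concave.
\end{prop}

The second statement covers an MTE of any shape when the best take-up rate is attainable, and a decreasing MTE without any support condition. In both cases the target depends on the MTE alone. A variable that shifts take-up but not the MTE enters the optimal rule and does not enter the target.

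Let $\A$ and $\T$ be nonempty classes of functions from $\mathcal X$ to $[0,1]$. I assume throughout that $\A$ contains the constant rules $0$ and $1$. Let $\mathcal P(\A,\T)$ be the set of distributions that satisfy Assumptions \ref{selection} and \ref{regular} and have a take-up target $t^*\in\T$ such that $\alpha_{t^*}$ agrees almost surely with some $\alpha^*\in\A$. The minimax regret is
\[
\Rn(\A,\T)=\inf_{\hat\alpha}\sup_{P\in\mathcal P(\A,\T)}E_P[R(\hat\alpha)].
\]
The infimum is over all statistical decision rules, which may use $f$ and need not take values in $\A$. Define $\Ritt(\A,\T)$ in the same way, with the infimum over rules that do not use $D_1,\dots,D_n$.

\subsection{Complexity Measures}

A class $\mathcal F$ \emph{$\eta$-shatters} $x_1,\dots,x_N$ if there are levels $r_1,\dots,r_N$ such that, for every $\boldsymbol\sigma\in\{-1,1\}^N$, some $g\in\mathcal F$ satisfies $\sigma_i(g(x_i)-r_i)\ge\eta$ for all $i$. Define
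\begin{align*}
\VA(\eta)&=\text{the largest size of a set that $\A$ $\eta$-shatters},\\
\VAT(\eta)&=\text{the largest size of a set that both $\A$ and $\T$ $\eta$-shatter}.
\end{align*}
The two classes may use different levels, and either dimension may be infinite. For $V\in\{\VA,\VAT\}$, let $h_V(\eta)=(\min\{V(\eta),n\}/n)^{1/(2s+1)}$, and define
\[
\Phi_n(V)=\sup_{\eta>0}\min\{\eta^2,\ \eta\,h_V(\eta)^{s-1},\ h_V(\eta)^s\},\qquad
\Psi_n(V)=\sup_{\eta>0}\min\{\eta^2,\ h_V(\eta)^{2s}\}.
\]
Since $\min\{\eta^2,h^{2s}\}\le\eta h^s$ and $h_V\le1$, one always has $\Psi_n(V)\le\Phi_n(V)$.

To interpret these rates, divide the sample among $V(\eta)$ covariate cells. Within a cell, a regression on $z$ is known up to $h^s$ and its slope up to $h^{s-1}$, where $h=h_V(\eta)$. Outcome data therefore compare two instrument values at distance $\eta$ with error $\min\{\eta h^{s-1},h^s\}$. Take-up data locate the value that delivers a given take-up rate with error $h^s$. Near an interior optimum, the welfare cost of an error in the instrument is at most of the order of its square.

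\section{Minimax Regret}
\label{minimax}

\subsection{Main Result}

\begin{theorem}\label{main}
Let $n\ge18$.
\begin{enumerate}[label=(\roman*)]
\item For all classes $\A$ and $\T$,
\[
\Rn(\A,\T)\le C\log^2n\,\{\Phi_n(\VAT)+\Psi_n(\VA)\}.
\]
\item If $\A$ and $\T$ are convex and $\T$ contains the constant $1/2$, then
\[
\Rn(\A,\T)\ge c\,\{\Phi_n(\VAT)+\Psi_n(\VA)\}.
\]
\end{enumerate}
\end{theorem}

The constants do not depend on the classes, which may therefore change with $n$. The distributions used in part (ii) have an MTE that is strictly decreasing in $u$, so assuming positive selection does not improve the rate. The same arguments give the benchmark against which Theorem \ref{main} should be read.

\begin{prop}\label{itt}
Under the conditions of Theorem \ref{main}(ii),
\[
c\,\Phi_n(\VA)\le\Ritt(\A,\T)\le C\log^2n\,\Phi_n(\VA).
\]
\end{prop}

Take-up data and knowledge about treatment effects are thus complements. Without take-up data, the rate does not depend on $\T$, even if $\T=\{1/2\}$. With take-up data but unrestricted $\T$, one has $\VAT=\VA$ and the rate is again $\Phi_n(\VA)$. With both, the slow rate applies only to the heterogeneity that the two classes share.

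This shared heterogeneity can be far smaller than either class. Suppose that the rules are constant among rural households and flexible among urban ones, while the targets are constant among urban households and unrestricted among rural ones. Then $\VAT\le2$, however rich the two classes are.

\begin{remark}
If $\alpha^*$ and $t^*$ are only within $\epsilon$ of $\A$ and $\T$ in the sup norm, Theorem \ref{main}(i) applies to the $\epsilon$-enlargements of the classes. Their dimensions at a scale $\eta\ge2\epsilon$ are at most the original dimensions at $\eta/2$. The bound therefore changes by a constant factor and an additive term $C\epsilon^2\log^2n$.
\end{remark}

\subsection{Examples}

I write $\approx$ for equality up to constants and a factor $\log^2n$.

\begin{example}[Linear Rules]\label{linear}
Let $\A$ consist of the affine functions on $\mathbb R^{d_x}$ truncated to $[0,1]$, and let $\T$ consist of those that use only the first $d_0$ coordinates. Put $k=d_x+1\le n$ and $k_0=d_0+1$. Then $\VA(\eta)=k$ and $\VAT(\eta)=k_0$ for $\eta\le1/2$. These values are attained within the set formed by the origin and the unit vectors. The restrictions of both classes to this set are convex, so the lower bounds apply with $X$ supported on it. Hence
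\[
\Rn\approx(k_0/n)^{\frac s{2s+1}}+(k/n)^{\frac{2s}{2s+1}},\qquad\Ritt\approx(k/n)^{\frac s{2s+1}}.
\]
For $s=2$ and up to logarithms, regret $\epsilon$ requires $k_0\epsilon^{-5/2}+k\epsilon^{-5/4}$ observations with take-up data and $k\epsilon^{-5/2}$ without.
\end{example}

\begin{example}[Nonparametric Rules]
If $V(\eta)$ is of order $\eta^{-k}$ as $\eta\to0$, the supremum defining $\Phi_n$ is attained, in order, at $\eta=h_V(\eta)$ or at $\eta=h_V(\eta)^{s-1}$. This gives
\[
\Phi_n(V)\asymp n^{-\frac s{2s+1+k}}+n^{-\frac{2(s-1)}{2s+1+(s-1)k}},\qquad\Psi_n(V)\asymp n^{-\frac{2s}{2s+1+sk}}.
\]
Let $\A$ be the $[0,1]$-valued functions in the unit H\"older ball of order $s$ on $[0,1]^{d_x}$, for which $k=d_x/s$. Let $\T$ be those that use only the first $d_0$ coordinates. Then $\Psi_n(\VA)\asymp n^{-2s/(2s+d_x+1)}$, the square of the usual rate for estimating a propensity score of smoothness $s$ in $(x,z)$. For $s=2$,
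\[
\Rn\approx n^{-\frac4{10+d_0}}+n^{-\frac4{5+d_x}},\qquad\Ritt\approx n^{-\frac4{10+d_x}}.
\]
Up to five variables that shift only take-up can be used for targeting at no cost in the rate.
\end{example}

\begin{example}[Separable MTE]
Suppose that $\MTE(x,u)=x^\top\beta+G'(u)$ with $\beta$ and $G$ unknown, as in the application of Liu (2026), and that the second part of Proposition \ref{target} applies. The target is then a nondecreasing function of $x^\top\beta$. Let $\T$ contain all such functions. If $\T$ $\eta$-shatters a set, the points whose levels lie in a given interval of length $\eta$ are shattered by half-spaces. Hence $\VAT(\eta)\le(d_x+1)\lceil1/\eta\rceil$, and for every $\A$,
\[
\Rn\le C\log^2n\,\{(d_x/n)^{\frac s{2s+2}}+\Psi_n(\VA)\}.
\]
Under this common specification, any further complexity of the rule enters only through the fast term.
\end{example}

\subsection{The Screened EWM Rule}
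\label{rule}

I now describe the rule behind Theorem \ref{main}(i). Call two pairs $(a,t)$ and $(a',t')$ \emph{$\eta$-separated} on a set of points if, at one of these points, $a-a'$ and $t-t'$ are both at least $\eta$ or both at most $-\eta$.

\begin{lemma}\label{packing}
Let $\eta\in(0,1]$. If any two members of a nonempty set $\mathcal G\subset\A\times\T$ are $\eta$-separated on $x_1,\dots,x_M$, then $\log|\mathcal G|\le27\,\VAT(\eta/4)\log^2(3M/\eta)$.
\end{lemma}

Split the sample into three folds of size $\lfloor n/3\rfloor$. This changes $\Phi_n$ and $\Psi_n$ by at most constant factors, so in describing and analyzing the rule I let $n\ge6$ denote the size of each fold. Let $E_n$ and $\|\cdot\|_n$ be the sample mean and sample $L^2$ norm on the second fold, and let $E_n'$ be the sample mean on the third. Set
\[
b=\Psi_n(\VA)^{1/(2s)},\qquad\delta=5b^s\log n,\qquad\eta_j=2^{-j},\qquad h_j=h_{\VAT}(\eta_j/4),\qquad\kappa=4/\rho.
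\]
Let $J$ be the largest $j\ge1$ with $\eta_j\ge\max\{\delta,5\Phi_n(\VAT)^{1/2}\}$, and let $J=0$ if there is none. With the boundary-corrected kernel $K_h$ of Lemma \ref{kernel}, define
\begin{equation}\label{scores}
\hat D(a)=\frac{K_b(a(X),Z)\,D}{f(Z|X)},\qquad\hat Y_h(a)=\frac{K_h(a(X),Z)\,Y}{f(Z|X)}.
\end{equation}
The constants $\kappa_1$ and $\kappa_2$ below depend only on $(s,L,\rho)$ and are fixed in the proof. The index $j$ runs over $1,\dots,J$.

\begin{enumerate}
\item \emph{Discretize.} Let $\mathcal N$ be a maximal subset of $\A$ in which any two members differ by at least $\delta$ at some covariate value of the first fold.

\item \emph{Screen with take-up data.} Put $g_{a,a',j}=(a'-a)1\{|a'-a|>\kappa\eta_j\}$. A pair $(a,t)\in\mathcal N\times\T$ \emph{survives} if
\begin{equation}\label{screen}
E_n[g(X)\{t(X)-\hat D(a)\}]\le\kappa_1(\delta\|g\|_n+\delta^2)
\end{equation}
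for every $g=g_{a,a',j}$ with $a'\in\mathcal N$ and $j\le J$.

\item \emph{Form short lists.} Let $\mathcal G_j$ be a maximal set of surviving pairs that are pairwise $\eta_j$-separated on the covariates of the second fold. Let $S_j$ move $y\in[0,1]$ to a nearest endpoint of $[0,1]$ if that endpoint is within $w_j=(\kappa+3)\eta_j$, and leave $y$ unchanged otherwise. Put $\mathcal L_j=\{S_j\circ a:(a,t)\in\mathcal G_j\}$.

\item \emph{Select with outcome data.} A \emph{chain} is a sequence $(a_0,\dots,a_J)$ with $a_0\equiv0$, $a_j\in\mathcal L_j$, and $\|a_j-a_{j-1}\|_n\le\kappa_2\eta_j$. Its \emph{score} is
\[
\sum_{j:\,h_j>0}E_n'[\hat Y_{h_j}(a_j)-\hat Y_{h_j}(a_{j-1})].
\]
The \emph{screened EWM rule} $\hat\alpha_{\mathrm{SEWM}}$ is the last element of a chain with the highest score. If $J=0$ or there is no chain, return $a_0$ with score zero.
\end{enumerate}

The test (\ref{screen}) is a sample version of the inequality $(z-\alpha_t(x))\{t(x)-p(x,\alpha_t(x))\}\le0$, which holds for all $z\in[0,1]$. It says that take-up is on target unless the instrument is at a bound. The test functions are built from $\mathcal N$ alone, so the size of $\T$ adds no sampling error. The rounding $S_j$ is needed because welfare losses are first order when the optimal instrument value is at a bound.

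\section{Extensions}
\label{extensions}

\subsection{Unknown Instrument Density}
\label{unknownf}

In observational data, $f$ must be estimated. Let $\hat f\ge\rho$ and $\hat p,\hat m\in[0,1]$ be estimates from an independent sample. In the spirit of Kennedy et al.\ (2017), replace $\hat Y_h(a)$ in (\ref{scores}) by the doubly robust score
\[
\int_0^1K_h(a(X),z)\hat m(X,z)\,dz+\frac{K_h(a(X),Z)\{Y-\hat m(X,Z)\}}{\hat f(Z|X)},
\]
and replace $\hat D(a)$ by the analogous score built from $(b,\hat p,D)$.

\begin{theorem}\label{dr}
Suppose that $P\in\mathcal P(\A,\T)$ and that, with probability at least $1-1/n$,
\[
\sup_{x,z}|(\hat f-f)(\hat p-p)|\le\xi_p\quad\text{and}\quad\sup_{x,z}|(\hat f-f)(\hat m-m)|\le\xi_m
\]
for given numbers $\xi_p$ and $\xi_m$. With these scores and with $\delta$ increased by $\xi_p$,
\[
E[R(\hat\alpha_{\mathrm{SEWM}})]\le C\log^2n\,\{\Phi_n(\VAT)+\Psi_n(\VA)\}+C(\xi_p^2+\xi_m\log n).
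\]
\end{theorem}

\subsection{Unknown Classes}

The policymaker may not know which variables can be left out of the target. Let $(\A_k,\T_k)$ be at most $n$ candidate pairs, with every class containing the constants $0$ and $1$. Compute the screened EWM rule for each pair. Let $\hat\alpha$ be the one that maximizes its score minus the penalty $\mathcal E_k=\kappa_3\log^2n\,\{\Phi_n(V_{\A_k,\T_k})+\Psi_n(V_{\A_k})\}$.

\begin{theorem}\label{adapt}
For a suitable constant $\kappa_3$ depending only on $(s,L,\rho)$,
\[
E_P[R(\hat\alpha)]\le C\min\{\mathcal E_k:P\in\mathcal P(\A_k,\T_k)\}.
\]
\end{theorem}

In particular, one can include the pair formed by $\A$ and the unrestricted class of targets. The rule then gains from a correct restriction on the target and keeps the ITT guarantee if the restriction is wrong.

\subsection{Binary Rules and Costly Transfers}

The fast term arises because the policymaker can adjust take-up continuously and is indifferent about the marginal participant at the optimum. Theorem \ref{negative} shows that both features matter. For $\lambda\in(0,1/8]$, let $W_\lambda(a)=W(a)-\lambda E[a(X)D(a(X))]$ be welfare net of a social cost $\lambda$ per unit of subsidy paid.

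\begin{theorem}\label{negative}
Consider distributions that satisfy Assumptions \ref{selection} and \ref{regular}, and let $n\ge18$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Pi$ be a class of $\{0,1\}$-valued rules with VC dimension $k\in[1,n]$. If the policymaker must choose from $\Pi$, the minimax regret relative to $\sup_{\pi\in\Pi}W(\pi)$ is of order $(k/n)^{s/(2s+1)}$, with or without take-up data.
\item Suppose that $\A$ is convex and is known to contain a maximizer of $W_\lambda$ over all rules, and that $L$ exceeds a constant depending on $s$. With take-up data, the minimax regret for $W_\lambda$ lies between $c\lambda\Phi_n(\VA)$ and $C\log^2n\,\Phi_n(\VA)$.
\end{enumerate}
Both lower bounds hold even if the MTE is known and does not depend on $x$.
\end{theorem}

Part (i) is the binary setting of Liu (2026) when the two manipulations are no subsidy and the full subsidy. It provides a matching lower bound for that setting under Assumption \ref{regular}, and it shows that the gain in Theorem \ref{main} cannot appear there.

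\section{Conclusion}
\label{conclusion}

In this paper, I show that the selection model has statistical value even when no extrapolation is required. With take-up data, heterogeneity in the response to an encouragement enters regret at a fast rate, and only the heterogeneity shared by the rule and its target enters at the ITT rate. For convex classes, this determines the minimax regret up to a factor $\log^2n$.

Several questions remain open. The screened EWM rule establishes what is statistically possible, but I have not given an efficient algorithm for it or applied it to data. I have not determined the exact logarithmic factors or the sharp dependence on the strength $\rho$ of the instrument. It would also be useful to know the exact rate when the cost $\lambda$ of transfers is small but positive.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

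Ai, C., Y. Fang, and H. Xie (2024): ``Data-Driven Policy Learning for Continuous Treatments,'' arXiv:2402.02535.

Alon, N., S. Ben-David, N. Cesa-Bianchi, and D. Haussler (1997): ``Scale-Sensitive Dimensions, Uniform Convergence, and Learnability,'' \emph{Journal of the ACM}, 44, 615--631.

Anthony, M. and P. L. Bartlett (2000): ``Function Learning from Interpolation,'' \emph{Combinatorics, Probability and Computing}, 9, 213--225.

Athey, S. and S. Wager (2021): ``Policy Learning with Observational Data,'' \emph{Econometrica}, 89, 133--161.

Burgh, J. and E. Melo (2026): ``Risk-Averse Welfare Maximization via Marginal Treatment Effects,'' arXiv:2609.30617.

Chen, Y.-C. and H. Xie (2022): ``Personalized Subsidy Rules,'' arXiv:2202.13545.

Foster, D. J. and V. Syrgkanis (2023): ``Orthogonal Statistical Learning,'' \emph{Annals of Statistics}, 51, 879--908.

Gaillard, P. and S. Gerchinovitz (2015): ``A Chaining Algorithm for Online Nonparametric Regression,'' in \emph{Conference on Learning Theory}.

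H\'ebert-Johnson, \'U., M. P. Kim, O. Reingold, and G. N. Rothblum (2018): ``Multicalibration: Calibration for the (Computationally-Identifiable) Masses,'' in \emph{International Conference on Machine Learning}.

Heckman, J. J. and E. Vytlacil (2005): ``Structural Equations, Treatment Effects, and Econometric Policy Evaluation,'' \emph{Econometrica}, 73, 669--738.

Horowitz, J. L. (1992): ``A Smoothed Maximum Score Estimator for the Binary Response Model,'' \emph{Econometrica}, 60, 505--531.

Hu, L. and C. Peale (2023): ``Comparative Learning: A Sample Complexity Theory for Two Hypothesis Classes,'' in \emph{Innovations in Theoretical Computer Science}, arXiv:2211.09101.

Kallus, N. and A. Zhou (2018): ``Policy Evaluation and Optimization with Continuous Treatments,'' in \emph{Artificial Intelligence and Statistics}, arXiv:1802.06037.

Kennedy, E. H., Z. Ma, M. D. McHugh, and D. S. Small (2017): ``Non-parametric Methods for Doubly Robust Estimation of Continuous Treatment Effects,'' \emph{Journal of the Royal Statistical Society, Series B}, 79, 1229--1245.

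Kitagawa, T. and A. Tetenov (2018): ``Who Should Be Treated? Empirical Welfare Maximization Methods for Treatment Choice,'' \emph{Econometrica}, 86, 591--616.

Liu, Y. (2026): ``Policy Learning under Endogeneity Using Instrumental Variables,'' arXiv:2206.09883, version of January 14, 2026.

Manski, C. F. (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' \emph{Journal of Econometrics}, 27, 313--333.

Manski, C. F. (2004): ``Statistical Treatment Rules for Heterogeneous Populations,'' \emph{Econometrica}, 72, 1221--1246.

Sasaki, Y. and T. Ura (2024): ``Welfare Analysis via Marginal Treatment Effects,'' \emph{Econometric Theory}.

\emph{Semi-Supervised Policy Learning with Surrogate Outcomes} (2027): arXiv:2612.49978.

van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\par\endgroup

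\newpage
\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}
\setcounter{lemma}{0}

\section{Proofs}

I first state three auxiliary lemmas. They are proved, together with Lemma \ref{packing}, in \ref{auxiliary}. Lemma \ref{net} is a standard double-sample bound (cf.\ Anthony and Bartlett, 2000), and Lemma \ref{assouad} is a version of Assouad's lemma.

\begin{lemma}\label{kernel}
For each $h\in(0,1]$ there is a function $K_h$ on $[0,1]^2$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $K_h(y,\cdot)$ vanishes outside an interval of length $h$, $|K_h|\le C/h$, and $|\partial_yK_h|\le C/h^2$.
\item For $g\in\mathcal H(s,L')$, the bias $B(y)=\int_0^1K_h(y,z)g(z)\,dz-g(y)$ satisfies $|B|\le CL'h^s$ and $|B'|\le CL'h^{s-1}$.
\end{enumerate}
\end{lemma}

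\begin{lemma}\label{net}
Fix $\alpha^*\in\A$ and $H'\ge\max\{1,\log n\}$. Suppose that, on any $2n$ points, every subset of $\A$ whose members are at sup distance at least $\delta$ from each other has at most $e^{H'}$ members. Then, with probability at least $1-2/n$, every $a\in\A$ with $\max_{i\le n}|a(X_i)-\alpha^*(X_i)|<\delta$ satisfies $P_X(|a-\alpha^*|\ge3\delta)\le8H'/n$.
\end{lemma}

\begin{lemma}\label{assouad}
Fix distinct points $x_1,\dots,x_N$. For $i\le N$ and $\sigma=\pm1$, let $p_{i\sigma}$ and $\mu_{i\sigma}$ satisfy Assumption \ref{regular}(i)--(ii), with $p_{i\sigma}\in[1/8,7/8]$, $|\mu_{i\sigma}-1/2|\le1/4$, and $|\mu_{i\sigma}'|\le1/4$. Put $m_{i\sigma}=\mu_{i\sigma}\circ p_{i\sigma}$. There are distributions $P_{\boldsymbol\sigma}$, $\boldsymbol\sigma\in\{-1,1\}^N$, satisfying Assumptions \ref{selection} and \ref{regular}, with $X$ uniform on these points, $f\equiv1$, $p(x_i,\cdot)=p_{i\sigma_i}$, and $\mu(x_i,\cdot)=\mu_{i\sigma_i}$, for which the following holds. Suppose that, for each $i$,
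\begin{enumerate}[label=(\alph*)]
\item the regrets at $x_i$ of any permitted instrument value under $\sigma_i=1$ and $\sigma_i=-1$ sum to at least $\Gamma$;
\item $\int_0^1(p_{i,1}-p_{i,-1})^2+\int_0^1(m_{i,1}-m_{i,-1})^2\le N/(20n)$.
\end{enumerate}
Then every statistical decision rule has expected regret at least $\Gamma/4$ under some $P_{\boldsymbol\sigma}$. For rules that do not use $D$, the first integral in (b) can be dropped. The statement applies to both $W$ and $W_\lambda$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{target}]
Let $\alpha(x)$ be the largest maximizer of $m(x,\cdot)$. Set $t(x)=p(x,\alpha(x))$ if $\alpha(x)\in(0,1)$, and $t(x)=\alpha(x)$ otherwise. Then $\alpha_t=\alpha$. In the interior case, the first-order condition and $\partial_zp>0$ give $\MTE(x,t(x))=0$. Hence $t$ is a target.

For the second statement, (a) is the first-order condition. Since $p(x,\cdot)$ has range $[p(x,0),p(x,1)]$, (b) requires that the point of this interval nearest to $t(x)$ maximize $\mu(x,\cdot)$ over it. This is clear if the interval contains $t(x)$. It also holds if $\mu(x,\cdot)$ is quasi-concave, because $\mu(x,\cdot)$ is then nondecreasing up to $t(x)$ and nonincreasing afterwards.
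\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Fix $P\in\mathcal P(\A,\T)$ with target $t^*$ and optimal rule $\alpha^*$. Pointwise statements are understood to hold for almost every $x$, and I often suppress $x$. I use Bernstein's inequality in the following form: the mean of $n$ independent variables bounded by $M$, with average variance at most $v$, is within $C(\sqrt{vu/n}+Mu/n)$ of its expectation with probability at least $1-2e^{-u}$.

\emph{Part 1: Tuning parameters.} One has $\VA(1/2)\ge1$ and $\VA(\eta)=0$ for $\eta>1/2$. Since $b^s=\sup_\eta\min\{\eta,h_{\VA}(\eta)^s\}$, it follows that $n^{-s/(2s+1)}\le b^s\le1/2$, and that
\begin{equation}\label{dim}
\VAT(\eta)\le\VA(\eta)\le nb^{2s+1}<n\quad\text{for all }\eta>b^s.
\end{equation}
Put $H=nb^{2s+1}\log^2n$. Then
\begin{equation}\label{tuning}
H\ge\log n,\qquad \frac Hn\le\frac{H}{nb}\le\delta^2,\qquad\frac\delta4>b^s\ge n^{-1/2},\qquad J\le\log n.
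\end{equation}
By the definition of $J$,
\begin{equation}\label{etaJ}
\eta_J^2\le C\{\Phi_n(\VAT)+\Psi_n(\VA)\log^2n\}.
\end{equation}
If $J=0$, the result follows because regret is at most $1=\eta_0^2$. Assume $J\ge1$, so that $\delta\le\eta_j\le1/2$ for $1\le j\le J$.

\emph{Part 2: A loss function.} By the definition of $\alpha_{t^*}$,
\begin{equation}\label{corner}
\alpha^*<1\ \Rightarrow\ t^*\le p(\alpha^*),\qquad\alpha^*>0\ \Rightarrow\ t^*\ge p(\alpha^*).
\end{equation}
Thus $\theta=|t^*-p(\alpha^*)|$ vanishes unless $\alpha^*\in\{0,1\}$. For a rule $a$, define the $[0,2]$-valued function
\[
\ell_a=(a-\alpha^*)^2+\theta\,|a-\alpha^*|.
\]
If $\MTE(t^*)=0$, then $|\MTE(p(\alpha^*))|\le L\theta$. If $t^*\in\{0,1\}$, then $\theta\ge\rho$ and $|\MTE(p(\alpha^*))|\le L\theta/\rho$. In both cases $|\partial_zm(\alpha^*)|\le C\theta$. By the chain rule, $m(x,\cdot)\in\mathcal H(s,C)$, so $\partial_zm$ is Lipschitz in $z$. A Taylor expansion gives
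\begin{equation}\label{regretloss}
R(a)\le C\,E[\ell_a(X)].
\end{equation}
Rounding satisfies
\begin{equation}\label{round}
\ell_{S_j\circ a}\le4\ell_a1\{|a-\alpha^*|>w_j\}+8w_j^2.
\end{equation}
This is trivial if $w_j\ge1/2$. Otherwise, where $|a-\alpha^*|>w_j$, rounding at most doubles $|a-\alpha^*|$. Where $|a-\alpha^*|\le w_j$, the rounded value is within $2w_j$ of $\alpha^*$, and it equals $\alpha^*$ if $\theta>0$.

\emph{Part 3: Concentration on the first two folds.} Apply Lemma \ref{packing} with $\T=\A$ to pairs of the form $(a,a)$. By (\ref{dim}) and (\ref{tuning}), $\log|\mathcal N|\le CH$, and Lemma \ref{net} applies with $H'=CH$. By maximality, some $a^\circ\in\mathcal N$ is at distance less than $\delta$ from $\alpha^*$ on the first fold. Let $\mathcal B=\{|a^\circ-\alpha^*|\ge3\delta\}$. With probability at least $1-2/n$,
\begin{equation}\label{bad}
P_X(\mathcal B)\le C\delta^2.
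\end{equation}

Condition on the first fold. Consider the functions $1_{\mathcal B}$ and $\ell_{S_j\circ a}$, and for $j\ge2$ the functions $(S_j\circ a-S_{j-1}\circ a')^2$, where $a,a'\in\mathcal N$ and $j\le J$. There are at most $e^{CH}$ of them. Each such $q$ takes values in $[0,2]$ and so has variance at most $2E[q]$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$ they all satisfy
\begin{equation}\label{ratio}
E[q]\le2E_n[q]+C\delta^2,\qquad E_n[q]\le2E[q]+C\delta^2.
\end{equation}

Next, condition also on the covariates of the second fold, and fix $g=g_{a,a',j}$. By Lemma \ref{kernel}, the variable $g(X)\{\hat D(a)-p(X,a(X))\}$ is bounded by $C/b$. Its conditional variance is at most $Cg(X)^2/b$, and its conditional mean is at most $Cb^s|g(X)|$ in absolute value. By Bernstein's inequality, a union bound, and (\ref{tuning}), with probability at least $1-n^{-2}$,
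\begin{equation}\label{takeup}
|E_n[g\{\hat D(a)-p(a)\}]|\le C(\delta\|g\|_n+\delta^2)\quad\text{for all }g=g_{a,a',j}.
\end{equation}
In Parts 4 and 5, I work on the event that (\ref{bad})--(\ref{takeup}) hold. On it, $E_n[1_{\mathcal B}]\le C\delta^2$.

\emph{Part 4: The pair $(a^\circ,t^*)$ survives.} Let $g=g_{a^\circ,a',j}$, and consider a point outside $\mathcal B$. If $g>0$, then $\alpha^*<a^\circ+3\delta<a'\le1$. By (\ref{corner}), $t^*-p(a^\circ)\le p(\alpha^*)-p(a^\circ)\le3L\delta$. If $g<0$, then symmetrically $\alpha^*>0$ and $t^*-p(a^\circ)\ge-3L\delta$. Hence
\[
E_n[g\{t^*-p(a^\circ)\}]\le3L\delta\|g\|_n+E_n[1_{\mathcal B}].
\]
Together with (\ref{takeup}), this gives (\ref{screen}) for a sufficiently large constant $\kappa_1$, which I now fix.

\emph{Part 5: Every list contains a good rule.} Fix $j$. By Part 4 and the maximality of $\mathcal G_j$, some $(a,t)\in\mathcal G_j$ is not $\eta_j$-separated from $(a^\circ,t^*)$ on the second fold. Let $g=g_{a,a^\circ,j}$, and consider a point of that fold outside $\mathcal B$ at which $g>0$. There, $g=a^\circ-a>\kappa\eta_j\ge6\delta$, so
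\[
g/2\le\alpha^*-a\le3g/2.
\]
In particular $\alpha^*>0$. By (\ref{corner}), $\partial_zp\ge\rho$, and $\kappa=4/\rho$,
\[
t^*-p(a)\ge\theta+\rho(\alpha^*-a)\ge2\eta_j.
\]
Since the two pairs are not separated and $a^\circ-a\ge\eta_j$, one has $t^*-t<\eta_j$. Therefore $t-p(a)\ge\{t^*-p(a)\}/2$, and
\[
g\{t-p(a)\}\ge\frac\rho3\,\ell_a,\qquad g^2\le4\ell_a.
\]
The last two inequalities also hold where $g<0$, by symmetry. Put $Q=E_n[\ell_a1\{X\notin\mathcal B,\,g\ne0\}]$. Since $(a,t)$ survives, (\ref{screen}) and (\ref{takeup}) give
\[
\frac\rho3Q-E_n[1_{\mathcal B}]\le E_n[g\{t-p(a)\}]\le C(\delta\|g\|_n+\delta^2),\qquad\|g\|_n^2\le4Q+E_n[1_{\mathcal B}].
\]
Thus $Q\le C(\delta\sqrt Q+\delta^2)$, and so $Q\le C\delta^2$.

Let $a_j^\circ=S_j\circ a\in\mathcal L_j$. Outside $\mathcal B$, $|a-\alpha^*|>w_j$ implies $g\ne0$. Hence, by (\ref{round}),
\[
\|a_j^\circ-\alpha^*\|_n^2\le E_n[\ell_{a_j^\circ}]\le4Q+8w_j^2+2E_n[1_{\mathcal B}]\le C\eta_j^2.
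\]
By the triangle inequality, $(a_0,a_1^\circ,\dots,a_J^\circ)$ is a chain for a sufficiently large constant $\kappa_2\ge2$, which I now fix. By (\ref{regretloss}) and (\ref{ratio}),
\begin{equation}\label{good}
R(a_J^\circ)\le C\eta_J^2.
\end{equation}

\emph{Part 6: Selection.} Condition on the first two folds. Put $v_j=\VAT(\eta_j/4)$, which is nondecreasing in $j$. By (\ref{dim}), $v_j=nh_j^{2s+1}$ and $h_j\le b$. By Lemma \ref{packing}, $|\mathcal L_j|\le\exp(Cv_j\log^2n)$. Let $j_0$ be the last $j\le J$ with $v_j=0$, and let $j_0=0$ if there is none. The lists up to $j_0$ have at most one element, so all chains share the same $a_{j_0}$.

Fix $j>j_0$, and write $h=h_j$ and $\omega_j=\min\{\eta_jh^{s-1},h^s\}$. Since $(\eta_j/4)^2>\Phi_n(\VAT)$, the definition of $\Phi_n$ gives $\omega_j\le4\Phi_n(\VAT)$. At most $\exp(Cv_j\log^2n)$ pairs $(a_{j-1},a_j)$ occur in chains. Each satisfies $E[(a_j-a_{j-1})^2]\le C\eta_j^2$, by (\ref{ratio}) if $j\ge2$ and trivially if $j=1$. By Lemma \ref{kernel}(i),
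\[
\int_0^1\{K_h(y,z)-K_h(y',z)\}^2dz\le C\min\{h^{-1},(y-y')^2h^{-3}\}.
\]
Hence $\hat Y_h(a_j)-\hat Y_h(a_{j-1})$ is bounded by $C/h$ and has variance at most $Ch^{-1}\min\{1,\eta_j^2/h^2\}$. By Lemma \ref{kernel}(ii), its mean is within $C\omega_j$ of $W(a_j)-W(a_{j-1})$. Apply Bernstein's inequality with $u=Cv_j\log^2n$. With probability at least $1-n^{-3}$, all these pairs satisfy
\[
\big|E_n'[\hat Y_h(a_j)-\hat Y_h(a_{j-1})]-\{W(a_j)-W(a_{j-1})\}\big|\le C(\omega_j\log n+h^{2s}\log^2n)\le C\omega_j\log n.
\]
The last inequality uses $h^s\log n\le\delta\le\eta_j$ and $\eta_jh^s\le\omega_j$. Summing over at most $\log n$ values of $j$ shows that, with probability at least $1-n^{-2}$, every chain satisfies
\begin{equation}\label{score}
|\text{score}-\{W(a_J)-W(a_{j_0})\}|\le C\Phi_n(\VAT)\log^2n.
\end{equation}
The selected chain scores at least as high as the chain of Part 5. By (\ref{good}) and (\ref{score}),
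\[
R(\hat\alpha_{\mathrm{SEWM}})\le C\eta_J^2+C\Phi_n(\VAT)\log^2n.
\]
The excluded events have probability at most $C/n\le C\Psi_n(\VA)$, and regret is at most one. The result follows from (\ref{etaJ}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
If a convex class $\eta$-shatters $x_1,\dots,x_N$ with levels $r=(r_i)$, then its restriction to these points contains the cube $r+[-\eta,\eta]^N$. Otherwise, a point $y$ of the cube could be strictly separated from the convex hull of the $2^N$ shattering vectors $g_{\boldsymbol\sigma}$. For some $w$, this would give $w^\top(y-r)>\max_{\boldsymbol\sigma}w^\top(g_{\boldsymbol\sigma}-r)\ge\eta\|w\|_1$, which is impossible.

In each construction below, $x_1,\dots,x_N$ are $\eta$-shattered by $\A$ with levels $r_i$, where $1\le N\le n$, and $h=(N/n)^{1/(2s+1)}$. Scales at which the relevant dimension is zero contribute nothing to $\Phi_n$ or $\Psi_n$. Let $\varphi$ be a smooth $[0,1]$-valued function that equals $1$ on $[-1/2,1/2]$ and $0$ outside $(-1,1)$. Let $c_0>0$ be a sufficiently small constant.

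\emph{The term $\Psi_n(\VA)$.} Take $N=\min\{\VA(\eta),n\}$ and $\tau=c_0\min\{\eta,h^s\}$. Define
\begin{equation}\label{quadratic}
\mu_{i\sigma}(u)=\tfrac12-\tfrac14(u-\tfrac12)^2
\end{equation}
and $p_{i\sigma}(z)=\tfrac12+\tfrac14\{z-r_i-\sigma\tau\varphi((z-r_i)/h)\}$. Since $\tau\le c_0h^s$, the perturbation belongs to $\mathcal H(s,Cc_0)$, so the regularity conditions of Lemma \ref{assouad} hold. The constant $1/2$ is a target. It is reached at $z=r_i+\sigma_i\tau$, which lies in the cube, so $P_{\boldsymbol\sigma}\in\mathcal P(\A,\T)$. Since $p_{i\sigma}'\ge1/8$, the regret of $z$ at $x_i$ is at least $(z-r_i-\sigma_i\tau)^2/256$, and (a) holds with $\Gamma=\tau^2/128$. The left side of (b) is at most $C\tau^2h\le Cc_0^2N/n$. Lemma \ref{assouad} gives $\Rn\ge c\min\{\eta^2,h^{2s}\}$.

\emph{The term $\Phi_n(\VAT)$.} Now put $\tau=c_0\min\{\eta,h\}$ and $\gamma=c_0\min\{1,h^{s-1}/\tau\}$. For $|y|\le3$, define
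\begin{equation}\label{F}
F_\sigma(y)=\tfrac12-\tfrac12\gamma y^2+\sigma\gamma\tau y\,\varphi(y/h).
\end{equation}
The last term is $\gamma\tau h\le c_0h^s$ times a fixed smooth, compactly supported function of $y/h$. Hence the H\"older norm of order $s$ of $F_\sigma-1/2$ is at most $Cc_0$, and
\begin{equation}\label{Fclose}
\int(F_1-F_{-1})^2\le Cc_0^2h^{2s+1}=Cc_0^2N/n.
\end{equation}
Also, $F_\sigma''\le-\gamma+C\gamma\tau/h\le-\gamma/2$ and $F_\sigma'(\sigma\tau)=0$. Therefore, for every $y$,
\begin{equation}\label{Fgap}
\sum_{\sigma=\pm1}\{F_\sigma(\sigma\tau)-F_\sigma(y)\}\ge\frac{\gamma\tau^2}2\ge c\min\{\eta^2,\eta h^{s-1},h^s\},
\end{equation}
where the last step uses $h^2\ge h^s$.

Take $N=\min\{\VAT(\eta),n\}$ points that are also $\eta$-shattered by $\T$, with levels $r_i'$. Put $q_i=3/8+r_i'/4\in[3/8,5/8]$, and define
\[
p_{i\sigma}(z)=q_i+(z-r_i)/4,\qquad\mu_{i\sigma}(u)=F_\sigma(4(u-q_i)).
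\]
The regularity conditions of Lemma \ref{assouad} hold, and $m_{i\sigma}(z)=F_\sigma(z-r_i)$. The optimal rule takes the values $r_i+\sigma_i\tau$, so it belongs to $\A$. The corresponding target takes the values $\frac34\cdot\frac12+\frac14(r_i'+\sigma_i\tau)$, so it belongs to $\T$ by convexity. Conditions (a) and (b) follow from (\ref{Fgap}) and (\ref{Fclose}). Thus $\Rn\ge c\min\{\eta^2,\eta h^{s-1},h^s\}$. Taking suprema over $\eta$ in the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{itt}]
For the lower bound, take $N=\min\{\VA(\eta),n\}$ and $F_\sigma$ as in (\ref{F}). Define
\[
p_{i\sigma}(z)=\tfrac12+\tfrac14(z-r_i-\sigma\tau),\qquad\mu_{i\sigma}(u)=F_\sigma(\sigma\tau+4(u-\tfrac12)).
\]
The target is $1/2$, the optimal rule is $r_i+\sigma_i\tau$, and $m_{i\sigma}(z)=F_\sigma(z-r_i)$. The bound follows from (\ref{Fclose}), (\ref{Fgap}), and Lemma \ref{assouad} for rules that do not use $D$.

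For the upper bound, run the rule of Section \ref{rule} with $\T=\A$, but skip the test and declare the survivors to be the pairs $(a,a)$ with $a\in\mathcal N$. This rule does not use $D$. In the proof of Theorem \ref{main}(i), redefine $\theta=1\{\alpha^*\in\{0,1\}\}$. Then (\ref{regretloss}) holds by the first-order condition, and (\ref{round}) is unchanged. In Part 5, choose $(a,a)\in\mathcal G_j$ that is not separated from $(a^\circ,a^\circ)$. Then $|a-a^\circ|<\eta_j$ on the second fold, so $g=0$ there and $Q=0$. The rest is unchanged, and $\Psi_n(\VA)\le\Phi_n(\VA)$. Apart from Assumption \ref{regular}(iii), this argument uses only that the outcome is bounded, that its regression on $z$ lies in $\mathcal H(s,C)$, and that some $\alpha^*\in\A$ maximizes this regression pointwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dr}]
Condition on an auxiliary sample for which the two product bounds hold. Given $X$, the modified outcome score has mean
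\[
\int_0^1K_h(a(X),z)\Big\{m+\frac{(m-\hat m)(f-\hat f)}{\hat f}\Big\}dz.
\]
This differs from the original mean by at most $C\xi_m$. Likewise, the mean of the take-up score changes by at most $C\xi_p$. The integral term of each score is bounded by $C$ and is Lipschitz in $a(X)$ with constant $C$ divided by the bandwidth. Since $\hat f\ge\rho$ and $f\le L$, the range and variance bounds in Parts 3 and 6 of the proof of Theorem \ref{main}(i) still hold.

The extra bias in (\ref{takeup}) is at most $C\xi_p\|g\|_n$, which the new $\delta$ absorbs. Increasing $\delta$ preserves (\ref{tuning}) and adds $C\xi_p^2$ to (\ref{etaJ}). The extra bias in (\ref{score}) is at most $C\xi_mJ\le C\xi_m\log n$. No other step changes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
All classes contain $0$ and $1$, so $j_0=0$ for every candidate. The proof of (\ref{score}) uses Assumptions \ref{selection} and \ref{regular}, Lemma \ref{packing}, and (\ref{ratio}) for the squared differences. It does not use $P\in\mathcal P(\A,\T)$. Let $\hat\alpha_k$ be the output for candidate $k$, and let $\hat s_k$ be its score. For $\kappa_3$ large enough, with probability at least $1-2/n$,
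\[
|\hat s_k-\{W(\hat\alpha_k)-W(a_0)\}|\le\mathcal E_k\quad\text{for all }k.
\]
On this event, if $\hat k$ is the selected index, then for every $k$,
\[
W(\hat\alpha)-W(a_0)\ge\hat s_{\hat k}-\mathcal E_{\hat k}\ge\hat s_k-\mathcal E_k\ge W(\hat\alpha_k)-W(a_0)-2\mathcal E_k.
\]
Hence $E[R(\hat\alpha)]\le E[R(\hat\alpha_k)]+2\mathcal E_k+2/n$. If $P\in\mathcal P(\A_k,\T_k)$, the right side is at most $C\mathcal E_k$ by the proof of Theorem \ref{main}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
(i) Take $N=k$ points shattered by $\Pi$, and put $h=(k/n)^{1/(2s+1)}$ and $\tau=c_0h^s$. Use (\ref{quadratic}) and $p_{i\sigma}(z)=1/4+z/2+\sigma\tau\varphi(z/h)$. Then $m_{i\sigma}(0)-m_{i\sigma}(1)=\sigma\tau/8-\tau^2/4$. With permitted values $\{0,1\}$, condition (a) of Lemma \ref{assouad} holds with $\Gamma=\tau/16$, and the best binary rule on these points belongs to $\Pi$. The left side of (b) is at most $C\tau^2h=Cc_0^2N/n$. This proves the lower bound with take-up data.

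For the upper bound, maximize $E_n[\hat Y_h(\pi)]$ over $\Pi$ on the full sample, which does not use $D$. The bias is at most $Ch^s$ by Lemma \ref{kernel}. The functions $\hat Y_h(\pi)-\hat Y_h(0)=\pi(X)\{\hat Y_h(1)-\hat Y_h(0)\}$ form a VC-subgraph class of dimension at most $Ck$, with an envelope of $L^2$ norm at most $Ch^{-1/2}$. For such a class, the expected uniform deviation of sample means is at most $C\sqrt{k/n}$ times this norm (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The expected regret is therefore at most $C\{h^s+\sqrt{k/(nh)}\}\le Ch^s$.

(ii) Take $N=\min\{\VA(\eta),n\}$ and $F_\sigma$ as in (\ref{F}). Define
\[
\mu_{i\sigma}(u)=\tfrac12+2\lambda(u-\tfrac12),\qquad p_{i\sigma}(z)=\frac{3F_\sigma(z-r_i)}{2(2-z)}.
\]
In the H\"older norm of order $s$, $p_{i\sigma}$ is within $Cc_0$ of $3/(4(2-z))$, which has values in $[3/8,3/4]$ and slope at least $3/16$. The regularity conditions of Lemma \ref{assouad} thus hold when $L$ is large enough. Net welfare at $x_i$ is
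\[
m_{i\sigma}(z)-\lambda zp_{i\sigma}(z)=\tfrac12-\lambda+\tfrac32\lambda F_\sigma(z-r_i).
\]
Its maximizers $r_i+\sigma_i\tau$ are the values of a rule in $\A$. Conditions (a) and (b) follow from (\ref{Fgap}) and (\ref{Fclose}), and taking the supremum over $\eta$ gives the lower bound $c\lambda\Phi_n(\VA)$. The upper bound follows by applying the rule in the proof of Proposition \ref{itt} to the net outcome $Y-\lambda ZD$.
\end{proof}

\section{Proof of Auxiliary Lemmas}
\label{auxiliary}

\begin{proof}[Proof of Lemma \ref{packing}]
It suffices to treat finite $\mathcal G$ and finite $v=\VAT(\eta/4)$. A \emph{label} is a triple $(i,r,r')$, where $i\le M$ and $r,r'\in[0,1]$ are multiples of $\eta/2$. The number of labels is $\Lambda\le9M/\eta^2$. Say that $(a,t)$ is \emph{above} this label if $a(x_i)\ge r+\eta/4$ and $t(x_i)\ge r'+\eta/4$, and \emph{below} it if $a(x_i)\le r-\eta/4$ and $t(x_i)\le r'-\eta/4$. Every closed interval of length $\eta/2$ contains a multiple of $\eta/2$. Hence, for any two members of $\mathcal G$, there is a label such that one member is above it and the other is below it.

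Say that a family of pairs \emph{realizes} a set of labels if every assignment of ``above'' and ``below'' to these labels is achieved by some member. Two labels in a realized set cannot refer to the same point, since each would then have a strictly smaller value of $r$ than the other. The points of a realized set are thus distinct and are $\eta/4$-shattered by both $\A$ and $\T$. Consequently, $\mathcal G$ realizes at most $(\Lambda+1)^v$ sets. If $v=0$, then $|\mathcal G|=1$, because two members would realize a single label.

I claim that a subfamily $\mathcal G'$ with at least $(3\Lambda)^k$ members realizes at least $2^k$ sets. For $k=0$, it realizes the empty set. For $k\ge1$, form at least $|\mathcal G'|/3$ disjoint couples of its members. By the pigeonhole principle, one label $l$ separates at least $(3\Lambda)^{k-1}$ couples. Let $\mathcal G_+$ and $\mathcal G_-$ be the members of $\mathcal G'$ above and below $l$. By induction, each realizes at least $2^{k-1}$ sets, and none of these sets contains $l$. A set realized by either is realized by $\mathcal G'$. If a set is realized by both, then its union with $\{l\}$ is also realized by $\mathcal G'$. Adding the counts proves the claim.

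Taking $k=\lfloor v\log_2(\Lambda+1)\rfloor+1$ gives $|\mathcal G|<(3\Lambda)^k$. For $v\ge1$, it follows that $\log|\mathcal G|\le3v\log^2(3\Lambda)$. Finally, $3\Lambda\le(3M/\eta)^3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{kernel}]
Let $\omega\ge0$ be a nonzero smooth function on $\mathbb R$ supported in $[0,1]$, and let $q_0,\dots,q_{k_s}$ be the orthonormal polynomials for the weight $\omega$. Define
\[
K_h(y,z)=\frac1h\,\omega(\zeta)\sum_{k=0}^{k_s}q_k(y)q_k(\zeta),\qquad\zeta=\frac{z-(1-h)y}h.
\]
Its support in $z$ lies in $[(1-h)y,(1-h)y+h]\subset[0,1]$, an interval that contains $y$. Part (i) follows by differentiation. For a polynomial $q$ of degree at most $k_s$, orthonormality gives $\int K_h(y,z)q(z)\,dz=q((1-h)y+hy)=q(y)$. Differentiating, $\int\partial_yK_h(y,z)q(z)\,dz=q'(y)$. Now fix $y$, and let $q$ be the Taylor polynomial of $g$ at $y$ of degree $k_s\ge1$. Then
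\[
B(y)=\int K_h(y,z)\{g(z)-q(z)\}\,dz,\qquad B'(y)=\int\partial_yK_h(y,z)\{g(z)-q(z)\}\,dz.
\]
Since $|g-q|\le L'h^s$ on the support, part (ii) follows from part (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{net}]
Draw a second sample $X_1',\dots,X_n'$. If some $a$ violates the conclusion, the number of new points with $|a-\alpha^*|\ge3\delta$ is binomial with mean above $8H'\ge8$. By Chebyshev's inequality, it is at least $4H'$ with probability at least $1/2$.

Condition on the unordered pairs $\{X_i,X_i'\}$, and choose a maximal subset of $\A$ whose members are at sup distance at least $\delta$ on these $2n$ points. It has at most $e^{H'}$ members, and every $a\in\A$ is at distance less than $\delta$ from one of them. On the event just described, some member $\tilde a$ therefore satisfies $|\tilde a-\alpha^*|<2\delta$ at all the original points and $|\tilde a-\alpha^*|>2\delta$ at $4H'$ or more of the new points. The orders within the pairs are independent and uniform, so for a fixed $\tilde a$ this has probability at most $2^{-4H'}$. The probability of a violation is thus at most $2e^{H'}2^{-4H'}\le2e^{-H'}\le2/n$.
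\end{proof}

\begin{proof}[Proof of Lemma \ref{assouad}]
Let $X$, $Z$, and $U$ be independent and uniform, and let $D=1\{p(X,Z)\ge U\}$. Given $X=x_i$ and $U=u$, write $\mu=\mu_{i\sigma_i}$. Draw $Y(1)$ and $Y(0)$, independently of $Z$, from Bernoulli distributions with means
\[
\mu(u)+u\mu'(u)\quad\text{and}\quad\mu(u)-(1-u)\mu'(u).
\]
Both means lie in $[0,1]$. Their difference is $\mu'(u)$, and the second integrates to $\mu(0)$, so the model has the required function $\mu(x_i,\cdot)$. Integrating over $u\le p$ and $u>p$ gives
\[
E[YD|X,Z]=p\,\mu(p),\qquad E[Y(1-D)|X,Z]=(1-p)\mu(p).
\]
Hence, given $(X,Z)$, the variables $D$ and $Y$ are independent Bernoulli variables with means $p$ and $m$.

The Kullback--Leibler divergence between Bernoulli distributions with means $y,y'\in[1/8,7/8]$ is at most $10(y-y')^2$. If $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ differ only in coordinate $i$, then by (b) the divergence between the laws of the sample is at most $(n/N)\cdot10\cdot N/(20n)=1/2$. When $D$ is discarded, only the second integral in (b) enters this bound. By Pinsker's inequality, the total variation distance is at most $1/2$. By (a), the expected regrets at $x_i$ under $P_{\boldsymbol\sigma}$ and $P_{\boldsymbol\sigma'}$ then sum to at least $\Gamma/2$. Averaging over $\boldsymbol\sigma$ and $i$ shows that the average expected regret is at least $\Gamma/4$.
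\end{proof}

\end{document}
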